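# The exact rate of convergence of cyclic projections: rational polyhedra and the limits of angle bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finitely many intersecting polyhedra, the cyclic projections algorithm converges linearly, and its rate is usually estimated by means of angles. We determine which numbers occur as the exact worst-case asymptotic rate when the polyhedra have rational data. For two polyhedra the rate is a computable squared cosine. For each $r\ge3$, with the dimension unrestricted, the rates of $r$ polyhedra are precisely the upper semicomputable numbers in $[0,1)$. Two subspaces and an orthant suffice, and they can be chosen so that the rate is attained from all starting directions outside a set of prescribed small measure. Moreover, for any rational $\beta\in(0,1)$, no algorithm distinguishes the triples for which every orbit terminates from those whose rate is $\beta$.

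*MSC:* 41A65; 41A25; 47H09; 03D35

*Keywords:* Cyclic projections; Rate of convergence; Angle between convex sets; Polyhedral cones; Relaxation method; Upper semicomputable numbers

## 1. Introduction

A point common to several closed convex sets can be sought by projecting onto the sets in turn. This is the cyclic projections algorithm (see [5] for a survey). For intersecting polyhedra it converges linearly, and one would like to read the rate off the geometry of the sets.

For two subspaces this can be done. By the theorems of Aronszajn [2] and Kayalar and Weinert [16], the exact rate per cycle is the squared cosine of the Friedrichs angle. Angles for several subspaces were studied in [6,3]. Deutsch and Hundal [10–12] introduced angles for general convex sets and bounded the error in terms of them. They also showed that angle bounds need not be sharp for three subspaces ([9] and [10, Example 4.9]). For subspaces of $\mathbb R^N$, however, the exact rate is still the spectral radius of a matrix. One might therefore hope that a better angle, or some other computable quantity, gives the exact rate at least for polyhedra.

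We show that this is true for two polyhedra and false for three, and we identify all the rates that occur. Throughout, the polyhedra have rational data and a common point.

* For each $r\ge3$, a number is the rate of $r$ polyhedra in some $\mathbb R^N$ if and only if it lies in $[0,1)$ and is the limit of a computable nonincreasing sequence of rationals (Theorem 6.2). In particular, the rate can be transcendental or uncomputable.
* All such rates in $[\varepsilon,1-\varepsilon]$ occur in a single dimension $N(\varepsilon)$, for two subspaces and an orthant. They are attained from all starting directions outside a set of measure less than $\varepsilon$ (Theorem 6.1).
* Every computable upper bound for the rate of three polyhedra, valid in all dimensions, takes values arbitrarily close to $1$ on problems for which every orbit reaches the solution in finitely many steps (Corollary 6.4).

In Section 2 we define the rate, prove that it is upper semicomputable, and treat two sets. In Section 3 we realize certain maps $x\mapsto(Bx)_+$ by three projections. Section 4 contains the main construction. In Section 5 we build the machines to which it is applied, and in Section 6 we deduce the results above.

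Several ideas come from elsewhere. Siegelmann and Sontag [20] simulated machines by piecewise linear maps, coding stacks by points of a Cantor set. Blondel, Bournez, Koiran and Tsitsiklis [7] combined such a simulation with Hooper's theorem [15] to show that stability of saturated linear systems is undecidable. The form of Theorem 6.2, and the use of dyadic frequencies to encode a real number, follow the description of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [14]. The fractional powers in Section 3 are familiar from the theory of Ritt operators [13], whose connection with products of projections is developed in [4].

These ideas do not by themselves give rates near $1$. A product $T$ of three projections onto convex cones satisfies $\|x-Tx\|^2\le3(\|x\|^2-\|Tx\|^2)$, so an orbit that shrinks slowly must also move slowly. We therefore store the data of a computation in nilpotent linear systems with long transients, and recover them exactly at a prescribed later time. A separate mechanism extinguishes every signal that is not recovered exactly, and this controls all starting points.

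## 2. The problem

We work in $\mathbb R^N$ with the Euclidean norm $\|\cdot\|$. We write $|\cdot|$ for the $\ell^1$ norm, $x_+$ for the coordinatewise positive part, and $\mathbf 1$ for a vector of ones. Measure on the unit sphere means normalized surface measure. A *rational polyhedron* is a set given by finitely many non-strict linear inequalities with rational coefficients.

Let $C_1,\dots,C_r$ be closed convex sets with nonempty intersection $C$. Put $T=P_{C_r}\cdots P_{C_1}$, where $P_{C_i}$ is the metric projection. We use the following facts.

**Fact 2.1** (see [5,8]). *Metric projections are nonexpansive. For every $x$, the sequence $T^nx$ converges to a point $x_\infty\in C$, and its distance to each point of $C$ is nonincreasing. If $K$ is a closed convex cone, then $P_K$ is positively homogeneous, $\langle x-P_Kx,P_Kx\rangle=0$, and $\langle x-P_Kx,y\rangle\le0$ for all $y\in K$.*

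**Fact 2.2** (Tarski [21]). *First-order statements about the ordered field $\mathbb R$ with rational coefficients are decidable. A number defined by such a formula is algebraic and can be computed from the formula.*

**Fact 2.3** (Hooper [15]). *Call a one-tape Turing machine mortal if it halts from every configuration, with arbitrary state and arbitrary infinite tape contents. No algorithm decides whether a given machine is mortal.*

**Definition 2.4.** The *rate* of $(C_1,\dots,C_r)$ is
$$\rho(C_1,\dots,C_r):=\sup_{x}\ \limsup_{n\to\infty}\|T^nx-x_\infty\|^{1/n}.$$
A real number is *upper semicomputable* if some program lists a nonincreasing sequence of rationals converging to it. We call this a *program for* the number.

**Proposition 2.5.** *The rate of intersecting rational polyhedra is an upper semicomputable number in $[0,1)$.*

**Proof.** For $z\in C$ let $K_i=\operatorname{cone}(C_i-z)$. The sets $K_i$ and $C_i-z$ agree in a ball about $0$. Both projections map this ball into itself, so they agree on it. Hence an orbit converging to $z$ is eventually a translate of an orbit of $(K_1,\dots,K_r)$ converging to $0$. Conversely, every orbit of the latter kind arises in this way after scaling.

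Only finitely many tuples $(K_1,\dots,K_r)$ occur, and they can be listed by Fact 2.2. So fix one tuple, let $T$ be its product of projections, and let $K=\bigcap K_i$. It suffices to consider
$$\rho_0:=\sup_{x\in Z}\limsup_n\|T^nx\|^{1/n},\qquad Z:=\{x\mid T^nx\to0\}.$$
Define the closed, positively homogeneous sets
$$Z_n=\{x\mid \|T^kx\|\le2\,d(T^kx,K)\text{ for }0\le k\le n\}.$$
If $y\in Z$, then $\|P_Ky\|\le\|P_Ky-y\|$ by Fact 2.1, so $\|y\|\le2d(y,K)$. Since $d(T^kx,K)\to0$ for every $x$, it follows that $Z=\bigcap Z_n$.

Put $\mu_n=\max\{\|T^nx\|\mid x\in Z_n,\ \|x\|\le1\}$. We claim that
$$\rho_0=\inf_{n\ge1}\mu_n^{1/n}.\tag{2.1}$$
The inequality "$\le$" holds because $T(Z)\subset Z$. Now let $\lambda>\rho_0$. For each unit vector $x$ there is $n\ge1$ such that $x\notin Z_n$ or $\|T^nx\|<\lambda^n$. These conditions are open, so by compactness we can always take $n\le n_0$ for some fixed $n_0$. Applying this repeatedly to a unit vector $x\in Z_n$, we find $k\in(n-n_0,n]$ with $\|T^kx\|\le\lambda^k$. Thus $\mu_n=O(\lambda^n)$, which proves (2.1).

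By Fact 2.2 the numbers $\mu_n$ can be computed, so $\rho_0$ is upper semicomputable. Finally, a nonzero $x\in Z_0$ is not in $K$, and hence $\|Tx\|<\|x\|$. By compactness, $\mu_1<1$. $\square$

For two sets the rate is given by an angle. We include the short proof for contrast. Its ingredients are known: see [22,19] for critical angles between cones, and [17, Section 5] for a similar monotonicity of ratios.

**Proposition 2.6.** *The rate of two intersecting rational polyhedra is either $0$ or the squared cosine of a principal angle between the direction spaces of a face of $C_1$ and a face of $C_2$. It can be computed from the data.*

**Proof.** Reduce to cones as above. Let $x_0\in K_2$, $x_1=P_{K_1}x_0$, $x_2=P_{K_2}x_1,\dots$ be nonzero and tend to $0$. By Fact 2.1,
$$\|x_{n+1}\|^2=\langle x_n,x_{n+1}\rangle\le\langle x_n,x_{n+2}\rangle\le\|x_n\|\,\|x_{n+2}\|.$$
So the ratios $c_n=\|x_{n+1}\|/\|x_n\|$ increase to a limit $c$. The cosine of the angle between $x_n$ and $x_{n+2}$ is at least $c_n/c_{n+1}$, which tends to $1$. Therefore any cluster point $u$ of $x_{2n}/\|x_{2n}\|$ satisfies $Tu=c^2u$, and $c<1$ because $u\in Z$.

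Conversely, an eigenvector of $T$ with eigenvalue $\lambda\in(0,1)$ has an orbit tending to $0$ at rate $\lambda$. The projection of a point onto a polyhedral cone equals its projection onto the span of some face. Hence $\lambda$ is an eigenvalue of $P_{M'}P_M$ for the spans $M,M'$ of two faces, that is, the squared cosine of a principal angle between them. So there are finitely many such $\lambda$. The number $\rho_0$ is the largest of them, or $0$ if there are none. Fact 2.2 completes the proof. $\square$

## 3. Two subspaces and an orthant

**Definition 3.1.** An *orthant triple* in $\mathbb R^{9\nu}=\mathbb R^\nu\times\mathbb R^{8\nu}$ is a triple $(M_1,M_2,O)$ with intersection $\{0\}$, where $M_1,M_2$ are rational subspaces and $O=\mathbb R^\nu_+\times\{0\}$. It *realizes* the $\nu\times\nu$ matrix $B$ if there is a linear map $U:\mathbb R^{9\nu}\to\mathbb R^\nu$ with $U(y,0)=y$ such that
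$$Tx=\big((BUx)_+,0\big)\quad\text{for all }x.$$

In this case $T$ acts on $O$ as the map $y\mapsto(By)_+$.

**Lemma 3.2.** *Let $A$ be a rational symmetric matrix with spectrum in $(0,1)$, and put $R=A-A^2$. If $B$ is rational and*
$$\|R^{-1/2}(B-A^2)R^{-1/2}\|<1,$$
*then one can compute an orthant triple that realizes $B$.*

**Proof.** Put $X=B-A^2$. The rational matrix
$$G=\begin{bmatrix}R&X^{\top}\\X&R\end{bmatrix}$$
is positive definite. Diagonalize it by a rational congruence, and write each diagonal entry as a sum of four rational squares. This gives $G=Y^\top Y$, where $Y=[Y_1\ Y_2]$ is rational and has $8\nu$ rows.

Let $M_i$ be the range of the map $V_iy=(Ay,Y_iy)$. Then $V_i^\top V_i=A$ and $V_2^\top V_1=B$. Hence $P_{M_i}=V_iA^{-1}V_i^\top$ and $P_{M_i}(y,0)=V_iy$. With $U=A^{-1}V_1^\top$ we obtain
$$\langle P_{M_2}P_{M_1}x,(y,0)\rangle=\langle V_1Ux,V_2y\rangle=\langle BUx,y\rangle,$$
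which gives the formula for $T$. Since $Y_1$ is injective, $M_1\cap O=\{0\}$. $\square$

We apply the lemma to matrices near a nilpotent matrix whose powers decay slowly at first. Fix $\alpha=1/50$ and write
$$(1-z)^\alpha=1-\sum_{j\ge1}p_jz^j.$$
The $p_j$ are positive rationals with sum $1$. Expanding $(1-z)^{\alpha-1}$ shows that, for $L\ge2$,
$$q_L:=\sum_{j\ge L}p_j=\prod_{i=1}^{L-1}\Big(1-\frac\alpha i\Big)\ge\frac{1-\alpha}{L-1}\ge\frac1{2L}.\tag{3.1}$$
Identify $\mathbb R^L$ with the polynomials modulo $z^L$. Let $\Delta$ be multiplication by $\sum p_jz^j$, let $u_0$ be the constant polynomial $1$, and put $h_j=|\Delta^ju_0|$.

**Lemma 3.3.**

1. *$\Delta$ has nonnegative entries and $\Delta^L=0$. The vectors $\Delta^ju_0$, $0\le j<L$, form a basis, and $0<h_j\le1$ for these $j$.*
2. *If $L=m\ell$ with $m\ge2$, then $h_\ell\ge(1-q_m)^\ell$.*
3. *Let $B_0$ be a direct sum of copies of $\Delta$ and a zero matrix. If $E$ is rational and $\|E\|\le1/(50L)$, then one can compute an orthant triple that realizes $B_0+E$.*

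**Proof.** Statement (1) holds because $\sum p_j=1$ and the lowest term of $\Delta^ju_0$ is $\alpha^jz^j$. Statement (2) holds because $(\sum_{j<m}p_jz^j)^\ell$ has degree less than $L$.

For (3), write $I-B_0=H+J$ with $H$ symmetric and $J$ skew-symmetric. If $u$ is a complex polynomial of degree less than $L$, then $\langle(I-\Delta)u,u\rangle$ is the mean of $(1-z)^\alpha|u(z)|^2$ over the unit circle. On that circle, $(1-z)^\alpha$ has modulus at most $2^\alpha<1.02$ and argument at most $\pi/100$ in absolute value. Also $\|\Delta\|\le1-q_L$. Consequently
$$\frac1{2L}I\le H\le1.02\,I,\qquad\|H^{-1/2}JH^{-1/2}\|\le\tan\frac\pi{100}<0.032.$$
Put $S=\frac23H$ and $A=I-S$. The spectrum of $S$ lies in $(0,0.68]$, so $R=S(I-S)\ge H/5$. Moreover,
$$B_0+E-A^2=(\tfrac12S-S^2)-J+E.$$
The norm in Lemma 3.2 is therefore at most
$$\sup_{0<s\le0.68}\frac{|1/2-s|}{1-s}+5(0.032)+10L\|E\|\le0.57+0.16+0.2<1.\qquad\square$$

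## 4. Delay lines

A *network* is a map between nonnegative orthants, given as a composition of layers $y\mapsto(Wy)_+$ with rational matrices $W$. Networks are positively homogeneous. They can be composed, run in parallel, and lengthened by identity layers. They compute sums, positive parts of differences, and minima, since $\min\{a,b\}=a-(a-b)_+$.

**Definition 4.1.** A *guarded network* $\Pi=(F,\chi,v^*)$ consists of networks $F:\mathbb R^d_+\to\mathbb R^d_+$ and $\chi:\mathbb R^d_+\to\mathbb R_+$, and a rational vector $v^*\in\mathbb R^d_+$. It has *size at most $S$* if $S$ bounds the numbers of layers, all dimensions, and the absolute values of all entries. A vector $v$ is *admissible* if $\chi(F^kv)=0$ for all $k\ge0$. The *growth* of $\Pi$ is
$$\operatorname{gr}\Pi:=\sup\Big\{\limsup_k|F^kv|^{1/k}\ \Big|\ v\text{ admissible}\Big\}.$$

The point of the next theorem is that $\beta$ may be arbitrarily close to $1$.

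**Theorem 4.2** (Simulation). *From rationals $\beta,\varepsilon\in(0,1)$ and an integer $S$, one can compute positive integers $\tau$ and $\nu$ with the following property. From each guarded network $\Pi$ of size at most $S$, one can compute an orthant triple in $\mathbb R^{9\nu}$ such that:*

1. *Its rate is $\beta(\operatorname{gr}\Pi)^{1/\tau}$.*
2. *If each admissible $v$ satisfies $F^kv=0$ for some $k$, then every orbit of $T$ reaches $0$ in finitely many cycles.*
3. *If $v^*$ is admissible and $|F^kv^*|^{1/k}\to\operatorname{gr}\Pi$, then $\|T^nx\|^{1/n}$ converges to the rate for all unit vectors $x$ outside a set of measure less than $\varepsilon$.*

**Proof.** *Step 1: A ring of copies.* Choose $m\ge2$ with $1-q_m>\beta$. Replace $F$, $\chi$ and $v^*$ by
$$(v^1,\dots,v^m)\mapsto(Fv^m,Fv^1,\dots,Fv^{m-1}),\qquad\sum_i\chi(v^i),\qquad(v^*,0,\dots,0).$$
We keep the old names, and write $d$ for the new dimension. A vector is now admissible exactly when all its blocks were admissible before. So the growth and the hypotheses of (2) and (3) are unchanged, and the growth may be computed from vectors supported in one block. For such a vector, any $m$ consecutive iterates are supported in different blocks.

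Choose an integer $\kappa\ge1$, depending only on $S$, such that every coordinate of $Fy$ is at most $\kappa|y|$.

*Step 2: The matrix.* The integers $\ell$ and $Q$ will be chosen large, in this order. Put $L=m\ell$ and $\delta=1/(200L)$. The coordinates of $\mathbb R^\nu$ form three groups. We describe $B$ by stating how the map $y\mapsto(By)_+$ updates each group on the orthant.

(a) There are $d+1$ *delay lines*, each consisting of three vectors $s^0,s^1,s^2\in\mathbb R^L$:
$$s^0\leftarrow\Delta s^0+\delta\zeta u_0,\qquad s^1\leftarrow\Delta(s^1+\delta s^0),\qquad s^2\leftarrow\Delta(s^2+\delta s^1).$$
For the $i$th line, $\zeta$ is the $i$th coordinate of the register $z^D$ defined next.

(b) There are *registers* $z^1,\dots,z^D$, with $z^D\in\mathbb R^{d+1}$:
$$z^1\leftarrow(\delta W_1(s,c))_+,\qquad z^i\leftarrow(\delta W_iz^{i-1})_+.$$
Here $s$ collects all the lines, $c$ is defined in (c), and the $W_i$ are rational matrices of norm at most $1$, to be chosen in Step 3.

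(c) There is a *starter*, with scalar coordinates $\sigma,\sigma^+,\sigma^-$ and $c=(c^0,\dots,c^Q)$:
$$\sigma\leftarrow0,\qquad\sigma^\pm\leftarrow(\pm\delta\sigma)_+,\qquad c^0\leftarrow\delta(\sigma^++\sigma^-),\qquad c^i\leftarrow\delta c^{i-1}.$$

The terms containing $\delta$ form a matrix $E$. Those internal to the lines have norm at most $\delta$, those entering or leaving registers have norm at most $\delta$, and those internal to the starter have norm at most $\sqrt2\,\delta$. So $\|E\|\le4\delta=1/(50L)$, and Lemma 3.3(3) gives an orthant triple realizing $B$.

Consider an orbit $x_0,x_1,\dots$ of $T$ in $O$. For $n\ge1$, let $(v_n,a_n)\in\mathbb R^d_+\times\mathbb R_+$ be the value of $\delta z^D$ at time $n-1$. This is what enters the lines at time $n$. We call $v_n$ the *data* and $a_n$ the *alarm*.

Since $\Delta^L=0$, a line with inputs $(\iota_n)$ satisfies, at each time $t\ge L$,
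$$s^i=\delta^i\sum_{j=0}^{L-1}\binom ji\,\iota_{t-j}\,\Delta^ju_0\qquad(i=0,1,2).\tag{4.1}$$
All these vectors are nonnegative, so $|s^i|$ is a linear function of $s^i$. From (4.1) we get $|s^0|=\sum_jh_j\iota_{t-j}$ and
$$(1-\ell^2)|s^0|+\frac{2\ell-1}\delta|s^1|-\frac2{\delta^2}|s^2|=\sum_{j=0}^{L-1}\big(1-(j-\ell)^2\big)h_j\,\iota_{t-j}.\tag{4.2}$$
The functional in (4.2) has norm $O(L^3)$, and its only positive coefficient on the right occurs at $j=\ell$. By Lemma 3.3(1), $\iota_{t-\ell}$ is itself a rational linear function of $s^0$. We have no useful bound on the norm of that function, and will use it only to detect errors.

*Step 3: The feedback.* Put $\tau=\ell+D+1$, $n_0=L+D+1$ and $n_1=n_0+\tau$. For $n\ge n_0$ define
$$y_n=\Big(\sum_{j=0}^{L-1}\big(1-(j-\ell)^2\big)h_j\,v_{n-D-1-j}\Big)_+,\qquad\bar a_n=\sum_{j=0}^{L-1}h_j\,a_{n-D-1-j}.$$
Then
$$0\le y_n\le h_\ell v_{n-\tau},\qquad\bar a_n\ge h_\ell a_{n-\tau}.\tag{4.3}$$
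Assume $Q>n_1$. Using the values of the starter at time $n-D-1$, define
$$f_n=\frac1Q\sum_{i\le n_1}c^i,\qquad b_n=\Big(\frac{\delta^{Q+1}}{Q^2}c^Q-\frac1Q\sum_{i<Q}c^i\Big)_+.$$
Choose a rational $\eta\in(0,1]$ so small that $\eta h_\ell|v_{n-\tau}|$, as a linear function of the lines at time $n-D-1$, has norm at most $1$. Put
$$e_n=\eta\big(h_\ell|v_{n-\tau}|-|y_n|\big)+\chi(y_n)+f_n.$$
All three terms are nonnegative. We claim that the $W_i$ can be chosen so that, with $g=\beta^\tau/h_\ell$ and for all $n\ge n_0$,
$$v_n=g\min\big\{Fy_n,\ \kappa(|y_n|-\bar a_n)_+\mathbf 1\big\}+g\,b_nv^*,\tag{4.4}$$
$$a_n=2g\kappa d\,\min\{\bar a_n+e_n,\ |y_n|\}.\tag{4.5}$$
The minimum in (4.4) is taken coordinatewise.

Indeed, without the factor $g$, the right sides are computed by a network from the value of $(s,c)$ at time $n-D-1$. Its first layer computes $y_n$, $\bar a_n$, $f_n$, $b_n$ and $\eta h_\ell|v_{n-\tau}|$. This layer has norm $O(L^3)$, uniformly in $Q$. The number, dimensions and norms of the remaining layers are bounded in terms of $S$ and $m$ alone. After adding identity layers, the depth $D$ depends only on $S$ and $m$.

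The passage through the registers and into the lines takes $D+1$ cycles and multiplies the output by $\delta^{D+1}$. By rescaling the layers to have norm at most $1$, we can therefore obtain any positive rational factor $g\le c_0\ell^{-D-4}$, where $c_0>0$ is computable from $S$ and $m$. By Lemma 3.3(2),
$$\frac{\beta^\tau}{h_\ell}\le\Big(\frac\beta{1-q_m}\Big)^\ell,$$
and this is at most $c_0\ell^{-D-4}$ for large $\ell$. Fix such an $\ell$. This proves the claim and fixes $\tau$ in terms of $S$ and $\beta$.

The starter vanishes after finitely many cycles. Also, (4.3) and (4.5) bound $a_n$ by a constant multiple of $|v_{n-\tau}|$. Together with (4.1), this gives a constant $c_1$ such that, for large $n$,
$$\frac{|v_{n+1}|}d\le\|x_n\|\le c_1\max\{|v_k|\mid n-L-D-\tau\le k\le n\}.\tag{4.6}$$

*Step 4: Arbitrary orbits.* When $v_n\ne0$, put $\theta_n=a_n/|v_n|$. Suppose that $n\ge n_0$, $b_n=0$ and $v_n\ne0$. By (4.4), $\bar a_n<|y_n|$ and $|v_n|\le g\kappa d|y_n|$. Hence (4.3) and (4.5) give $v_{n-\tau}\ne0$ and
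$$\theta_{n-\tau}\le\frac{\bar a_n}{|y_n|}<1,\qquad\theta_n\ge2\min\Big\{\frac{\bar a_n+e_n}{|y_n|},1\Big\}\ge2\theta_{n-\tau}.\tag{4.7}$$

For large $n$ we have $b_n=0$. So in each residue class modulo $\tau$, either $v_n=0$ for all large $n$, or $v_n\ne0$ for all large $n$. In the second case $\theta_n$ stays below $1$ and at least doubles at each step, so it vanishes. Then (4.7) forces $\bar a_n=e_n=0$. By (4.3), this means $y_n=h_\ell v_{n-\tau}$ and $\chi(v_{n-\tau})=0$. Equation (4.4) becomes
$$v_n=\beta^\tau Fv_{n-\tau}.$$
Thus every class that does not die out eventually follows the orbit of an admissible vector, with a factor $\beta^\tau$ per step. Every orbit of $T$ enters $O$ after one cycle. So (4.6) proves (2) and the inequality "$\le$" in (1).

*Step 5: Isolated pulses.* Suppose that for some $n_*$:

* $v_{n_*}$ is admissible and supported in one block, and $a_{n_*}=0$;
* $v_n$ and $a_n$ vanish for $n_*-L-D\le n<n_*$;
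* (4.4) and (4.5) hold with $b_n=f_n=0$ for all $n>n_*$.

We claim that
$$v_{n_*+k\tau}=\beta^{k\tau}F^kv_{n_*}\qquad(k\ge0),\tag{4.8}$$
and that all other $v_n$, and all $a_n$, vanish for $n>n_*$.

We use induction on $n$. If $\tau$ does not divide $n-n_*$, then $v_{n-\tau}=0$, so $y_n$, $v_n$ and $a_n$ vanish. Otherwise, the only possible nonzero terms in the sum defining $y_n$ have $j=\ell+i\tau$ with $0\le i<m$. The terms with $i\ge1$ are nonpositive, and they lie in blocks different from that of the term with $i=0$. Hence $y_n=h_\ell v_{n-\tau}$ and $\bar a_n=e_n=0$, and the claim follows.

Now let $v$ be any admissible vector supported in one block. At time $0$, set $s^0=v(i)u_0$ in the $i$th data line, where $v(i)$ is the $i$th coordinate of $v$. Set all other coordinates equal to $0$. Use the conventions $v_0=v$, $a_0=0$, and $v_n=0$, $a_n=0$ for $n<0$. Then (4.1) holds for all $t\ge0$, and (4.4) and (4.5) hold for all $n\ge1$ with $b_n=f_n=0$. So (4.8) applies with $n_*=0$, and (4.6) completes the proof of (1).

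*Step 6: Most starting points.* Let $\lambda(x)$ be the $\sigma$-coordinate of $Ux$. This linear functional has norm at least $1$. Let $\|x\|=1$ and $|\lambda(x)|\ge1/Q$, and take $x_0=T^2x$. All coordinates along the orbit are at most $1$.

At a time $t\le Q$ we have $c^t=\delta^{t+2}|\lambda(x)|$ and $c^i=0$ for $i<t$. After time $Q$ the starter vanishes. Put $n_*=Q+D+1$. For $n\ge n_0$ it follows that:

* $b_n>0$ exactly when $n=n_*$;
* $f_n\ge\delta^{n_1+2}/Q^2$ for $n<n_1$, and $f_n=0$ for $n\ge n_*$.

Suppose that $v_n\ne0$ with $n_1\le n<n_*$. Write $n=n'+k\tau$ with $n_0\le n'<n_1$. Applying (4.7) along this progression, and using $|y_{n'}|\le d$, we obtain
$$1>\theta_{n-\tau}\ge2^{k-1}\theta_{n'}\ge2^{k-1}\frac{\delta^{n_1+2}}{dQ^2}.$$
Thus $n=O(\log Q)$, with a constant computable from $S$ and $\beta$. For large $Q$ we therefore have $v_n=0$ for $Q/2\le n<n_*$, and $a_n=0$ for $Q/2+\tau\le n\le n_*$. Moreover, $v_{n_*}$ is a positive multiple of $v^*$. Under the hypothesis of (3), Step 5 applies. By (4.8), (4.6) and the monotonicity of $\|x_n\|$,
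$$\|T^nx\|^{1/n}\to\beta(\operatorname{gr}\Pi)^{1/\tau}.$$

Finally, add coordinates with zero rows and columns in $B$, so that $\nu-Q$ depends only on $S$ and $\beta$. The unit vectors with $|\lambda(x)|<1/Q$ lie in a band of measure at most $\sqrt{9\nu}/Q$. This is less than $\varepsilon$ when $Q$ is large. All the choices above are effective. $\square$

## 5. Stack machines

A *stack machine* has finitely many states and finitely many stacks, each holding an infinite binary sequence. It has one instruction for each state and each list of top symbols. An instruction either halts, or specifies a new state, a rational *weight* in $(0,1]$, and the new content of every stack. Each new content is a fixed finite word followed by one of the following:

* the blank sequence $0^\infty$;
* the old content of some stack;
* the old content of some stack with its top symbol deleted.

A run may begin in any configuration. The *blank run* begins in a designated state with all stacks blank. For an infinite run, let $\pi_k$ be the product of its first $k$ weights.

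**Lemma 5.1.** *From a stack machine one can compute a guarded network $\Pi$, of size bounded in terms of the numbers of states and stacks, with the following properties.*

1. *$\operatorname{gr}\Pi$ is the supremum of $\limsup_k\pi_k^{1/k}$ over all infinite runs, or $0$ if there are none.*
2. *If there is no infinite run, each admissible $v$ satisfies $F^kv=0$ for some $k$.*
3. *If the blank run is infinite, then $v^*$ is admissible, and $|F^kv^*|/\pi_k$ lies between two positive constants along that run.*

**Proof.** Let there be $p$ stacks. Code a sequence $(t_0,t_1,\dots)$ by $\sum_i2t_i3^{-i-1}$, and put $I_0=[0,\frac13]$ and $I_1=[\frac23,1]$. Pushing a symbol $t$ is the map $\xi\mapsto(\xi+2t)/3$, and deleting it is $\xi\mapsto3\xi-2t$.

A nonhalting instruction, for the state $q$ and top symbols $b\in\{0,1\}^p$, thus gives a rational affine map $\xi\mapsto\xi'$. This map sends $I_b:=\prod_iI_{b_i}$ into $[0,1]^p$, and it sends $[0,1]^p$ into $(-\infty,3]^p$. Let $A_{q,b}$ be the linear map taking $(u,u\xi)$ to $(u,u\xi')$ multiplied by the weight. Its entries have absolute value at most $3$, whatever the lengths of the words involved.

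On $\mathbb R^{1+p}_+$ define
$$\chi_b(u,x)=\sum_{i=1}^p\Big[\Big(x_i-\frac{2b_i+1}3u\Big)_++\Big(\frac{2b_i}3u-x_i\Big)_+\Big].$$
This function vanishes exactly on $\{(u,u\xi)\mid u\ge0,\ \xi\in I_b\}$. It is at least $u/3$ at $(u,u\xi)$ when $\xi\in I_{b'}$ with $b'\ne b$.

Let $v$ have one part $v_q=(u_q,x_q)\in\mathbb R_+^{1+p}$ for each state $q$, and put
$$\chi(v)=\sum_q\min_b\chi_b(v_q)+\sum_{q\ne q'}\min\{u_q,u_{q'}\}.$$
Let $Fv$ be the sum, over the nonhalting instructions, of the vectors
$$\big(A_{q,b}v_q-9\chi_b(v_q)\mathbf 1\big)_+,$$
each placed in the part belonging to the new state. Let $v^*$ be $(1,0,\dots,0)$ in the part of the designated state, and zero elsewhere.

If $v\ne0$ and $\chi(v)=0$, then $v$ has exactly one nonzero part, namely $v_q=(u,u\xi)$ with $u>0$ and $\xi\in I_b$ for some $b$. Only the instruction $(q,b)$ contributes to $Fv$. So $Fv$ is $A_{q,b}v_q$, placed in the new part, or is $0$ if that instruction halts. In particular, each infinite run gives an admissible vector, with $u=1$, such that
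$$u\pi_k\le|F^kv|\le(1+p)u\pi_k.\tag{5.1}$$

For the converse, decode every $\xi\in[0,1]$ recursively. If $\xi\in I_t$, its sequence is $t$ followed by the sequence of $3\xi-2t$. Otherwise its sequence is $0^\infty$. This decoding respects pushing, copying and blanking, and it respects deletion on $I_0\cup I_1$. Hence an admissible vector whose iterates never vanish decodes to an infinite run satisfying (5.1). All three statements follow. $\square$

The next machine has a prescribed growth, which its blank run attains and no other run exceeds.

**Lemma 5.2.** *Let $w\ge1$ be an integer and let $\gamma\in(0,1]$ be rational. Let a program list a finite or infinite sequence of integers $l_i\ge2$ with $\omega:=\sum_i2^{-l_i-1}<\infty$. From these data one can compute a stack machine that never halts, whose numbers of states and stacks depend only on $w$, such that every run satisfies*
$$\limsup_k\pi_k^{1/k}\le\gamma^{(5+\omega)/(w+5+\omega)}.$$
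*For the blank run, $\pi_k^{1/k}$ converges to the right side.*

**Proof.** We first describe a fixed auxiliary stack machine $\mathcal U$ that never halts. It starts with the text of the program on one stack and the others blank, and it simulates the program. At every step it also pushes a $1$ on a clock stack.

When the program lists an integer $l$, the machine $\mathcal U$ first writes $1^{l-2}0^\infty$ on a spare stack. It then uses one step to copy the clock to an output stack, $l-2$ steps to delete the ones on the spare stack, and one step to enter a special state called *ready*. After that it resumes the simulation. Thus $\mathcal U$ is ready exactly at certain times $j_1<j_2<\cdots$, and at time $j_i$ its output stack holds $1^{j_i-l_i}0^\infty$.

The main machine contains $\mathcal U$, a counter stack, a marker stack, and two stacks $X,Y$. Its designated state begins the following *round*, which is then repeated.

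1. In one step, reset $\mathcal U$ to its starting configuration, and blank the marker, $X$ and $Y$.
2. While the counter begins with $1$, delete that symbol, push $1$ on the marker, and advance $\mathcal U$, all in one step. When the counter begins with $0$, use one step to replace this symbol by $1$.
3. While the marker begins with $1$, delete it and push $0$ on the counter. When it begins with $0$, use one step to pass to phase 4 if $\mathcal U$ is ready, and to phase 5 otherwise.
4. Repeat the following step. If the output stack begins with $0$, pass to phase 5. Otherwise, if $X$ begins with $1$, delete it and push $11$ on $Y$. Otherwise, replace $X$ by $1Y$, blank $Y$, and delete the top of the output stack.
5. Make $w$ idle steps.

The steps of phase 5 have weight $1$, and all other steps have weight $\gamma$.

If the output stack holds $1^k0^\infty$, phase 4 takes $(1+2+\dots+2^{k-1})+1=2^k$ steps. Say that a round has *level* $j$ if the counter initially begins with exactly $j$ ones. Such a round adds $1$ to the counter, read as a $2$-adic integer. Its length is
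$$t(j)=w+2j+3+\begin{cases}2^{j-l_i}&\text{if }j=j_i\text{ for some }i,\\0&\text{otherwise.}\end{cases}$$
Therefore
$$\sum_{j\ge0}t(j)2^{-j-1}=w+5+\omega.\tag{5.2}$$

A run that begins only finitely many rounds makes only finitely many steps in phase 5. In any other run, level $j$ occurs exactly once in every $2^{j+1}$ consecutive complete rounds. By (5.2) and Fatou's lemma, the mean length of the first $n$ complete rounds has lower limit at least $w+5+\omega$. In both cases the steps of phase 5 have upper density at most $w/(w+5+\omega)$. This proves the inequality.

In the blank run every round is completed, and at most $n2^{-j}$ of the first $n$ rounds have level $j$. By dominated convergence, their mean length tends to (5.2). So the steps of phase 5 have density exactly $w/(w+5+\omega)$. $\square$

## 6. The set of rates

**Theorem 6.1** (Prescribed rates). *For each rational $\varepsilon\in(0,\frac12)$ there are a dimension $N$ and an algorithm with the following property. Given a program for an upper semicomputable number $\rho\in[\varepsilon,1-\varepsilon]$, the algorithm returns an orthant triple in $\mathbb R^N$ whose rate is $\rho$. For this triple,*
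$$\lim_{n\to\infty}\|T^nx\|^{1/n}=\rho$$
*for all unit vectors $x$ outside a set of measure less than $\varepsilon$.*

**Proof.** Put $\beta=1-\varepsilon/2$ and
$$\varphi(\omega)=\beta\,\varepsilon^{(5+\omega)/(w+5+\omega)}\qquad(\omega\ge0),$$
where $w$ is so large that $\varphi(0)>1-\varepsilon$. The function $\varphi$ is computable and strictly decreasing, and it tends to $\beta\varepsilon<\varepsilon$. Let $\omega=\varphi^{-1}(\rho)$.

From the program for $\rho$ we can list a nondecreasing sequence of dyadic rationals that starts at $0$ and converges to $\omega$. Splitting its increments, we obtain a program listing integers $l_i\ge2$ with $\sum_i2^{-l_i-1}=\omega$.

The guarded networks given by Lemmas 5.2 and 5.1 have size at most some $S$ that depends only on $w$. Let $\tau$ and $\nu$ be given by Theorem 4.2 for $\beta$, $\varepsilon$ and $S$, and put $N=9\nu$. Since $S$ does not depend on $\gamma$, we may now choose $\gamma=\varepsilon^\tau$. The resulting triple has rate
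$$\beta\big(\gamma^{(5+\omega)/(w+5+\omega)}\big)^{1/\tau}=\varphi(\omega)=\rho.$$
The last statement follows from Theorem 4.2(3), applied to the blank run. $\square$

**Theorem 6.2** (Characterization of rates). *Fix $r\ge3$. A real number is the rate of $r$ intersecting rational polyhedra in some Euclidean space if and only if it is an upper semicomputable number in $[0,1)$.*

**Proof.** Necessity is Proposition 2.5. The rate $0$ occurs when all the sets are $\{0\}$. Every other value occurs for three sets by Theorem 6.1, with any sufficiently small $\varepsilon$. Repeating the last set does not change $T$, so it also occurs for $r$ sets. $\square$

**Theorem 6.3** (Undecidability).

1. *Let $\varepsilon$ and $N$ be as in Theorem 6.1. No algorithm distinguishes the orthant triples in $\mathbb R^N$ with rate $\varepsilon$ from those with rate $1-\varepsilon$.*
2. *Let $\beta\in(0,1)$ be rational. Among orthant triples of unrestricted dimension, no algorithm distinguishes those for which every orbit reaches $0$ in finitely many cycles from those with rate $\beta$.*

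**Proof.** (1) Given a Turing machine, let $\rho_n=\varepsilon$ if it halts on the empty input within $n$ steps, and let $\rho_n=1-\varepsilon$ otherwise. Apply Theorem 6.1 to this sequence. An algorithm as in (1) would then solve the halting problem.

(2) Given a one-tape Turing machine, enlarge its alphabet to $2^p$ symbols and let it halt on the new symbols. This does not affect mortality. Storing each half of the tape in $p$ stacks turns it into a stack machine, to which we give all weights equal to $1$. Apply Lemma 5.1 and Theorem 4.2. If the machine is mortal, every orbit of $T$ reaches $0$. If it is not, then $\operatorname{gr}\Pi=1$ and the rate is $\beta$. Now use Fact 2.3. $\square$

**Corollary 6.4.** *Suppose that an algorithm assigns to every orthant triple a real algebraic upper bound for its rate. Then for each rational $\beta\in(0,1)$ there is an orthant triple for which every orbit reaches $0$ in finitely many cycles, but the assigned bound is at least $\beta$.*

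**Proof.** Otherwise, comparing the bound with $\beta$ would contradict Theorem 6.3(2). $\square$

The same rates occur for the relaxation method of Agmon [1] and Motzkin and Schoenberg [18], with cyclic control and relaxation parameter $1$.

**Corollary 6.5.** *The rates of finite families of intersecting rational half-spaces, with their number and the dimension unrestricted, are exactly the upper semicomputable numbers in $[0,1)$.*

**Proof.** The projection onto a rational subspace is a product of projections onto rational hyperplanes with mutually orthogonal normals. The projection onto a hyperplane is the product of the projections onto the two half-spaces that it bounds. The projection onto $O$ is a product of projections onto coordinate half-spaces. So the map $T$ of an orthant triple is also the map $T$ of a family of rational half-spaces. The result follows from Theorem 6.1 and Proposition 2.5, the rate $0$ being trivial. $\square$

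**Remarks.** (a) For an orthant triple, the cosines defined in [10, Definition 4.3] are algebraic numbers that can be computed by Fact 2.2. Corollary 6.4 therefore applies to the bound of [10, Theorem 4.6], and to any refinement of it that can be computed in the same sense.

(b) For an orthant triple, the number $\mu_n$ in (2.1) is $\max_{\|x\|=1}\|T^nx\|$. This is the first cosine of [10] for the triple repeated $n$ times. So these angles do determine the rate in the limit. By Theorem 6.3(1), no algorithm can say how large $n$ must be to reach a given accuracy, even in one sufficiently large fixed dimension.

(c) Three sets are needed, by Proposition 2.6. At least one of them must fail to be a subspace, since the rate of rational subspaces is the spectral radius of a rational matrix.

(d) The results concern exact arithmetic and exact data, and the dimensions produced by the proof are very large. We do not know whether a single dimension contains all the rates of Theorem 6.2, or whether the exceptional set in Theorem 6.1 can be given measure zero.

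## References

[1] S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 382–392.

[2] N. Aronszajn, Theory of reproducing kernels, Trans. Amer. Math. Soc. 68 (1950) 337–404.

[3] C. Badea, S. Grivaux, V. Müller, The rate of convergence in the method of alternating projections, St. Petersburg Math. J. 23 (2012) 413–434.

[4] C. Badea, D. Seifert, Ritt operators and convergence in the method of alternating projections, J. Approx. Theory 205 (2016) 133–148.

[5] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[6] H.H. Bauschke, J.M. Borwein, A.S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space, Contemp. Math. 204 (1997) 1–38.

[7] V.D. Blondel, O. Bournez, P. Koiran, J.N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, J. Comput. System Sci. 62 (2001) 442–462.

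[8] F. Deutsch, Best Approximation in Inner Product Spaces, Springer, New York, 2001.

[9] F. Deutsch, H. Hundal, The rate of convergence for the method of alternating projections, II, J. Math. Anal. Appl. 205 (1997) 381–405.

[10] F. Deutsch, H. Hundal, The rate of convergence for the cyclic projections algorithm I: angles between convex sets, J. Approx. Theory 142 (2006) 36–55.

[11] F. Deutsch, H. Hundal, The rate of convergence for the cyclic projections algorithm II: norms of nonlinear operators, J. Approx. Theory 142 (2006) 56–82.

[12] F. Deutsch, H. Hundal, The rate of convergence for the cyclic projections algorithm III: regularity of convex sets, J. Approx. Theory 155 (2008) 155–184.

[13] N. Dungey, Subordinated discrete semigroups of operators, Trans. Amer. Math. Soc. 363 (2011) 1721–1741.

[14] M. Hochman, T. Meyerovitch, A characterization of the entropies of multidimensional shifts of finite type, Ann. of Math. 171 (2010) 2011–2038.

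[15] P.K. Hooper, The undecidability of the Turing machine immortality problem, J. Symbolic Logic 31 (1966) 219–234.

[16] S. Kayalar, H. Weinert, Error bounds for the method of alternating projections, Math. Control Signals Systems 1 (1988) 43–59.

[17] D.R. Luke, M. Teboulle, N.H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections, arXiv:1704.08926.

[18] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[19] A. Seeger, D. Sossa, Critical angles between two convex cones I. General theory, TOP 24 (2016) 44–65.

[20] H.T. Siegelmann, E.D. Sontag, On the computational power of neural nets, J. Comput. System Sci. 50 (1995) 132–150.

[21] A. Tarski, A Decision Method for Elementary Algebra and Geometry, second ed., University of California Press, Berkeley, 1951.

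[22] M. Tenenhaus, Canonical analysis of two convex polyhedral cones and applications, Psychometrika 53 (1988) 503–524.
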